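# Sharp Bounds for k-out-of-n Probabilities Under Unimodality with Known Mode: A Cycle of at Most n+2 Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of occurrences among $n$ events is assumed to be unimodal with known mode, and $m<n$ of its binomial moments, of arbitrary orders, are given. For the probability of the union, and of exactly $r$ occurrences, we describe all dual feasible bases of the bounding linear program without relaxing it. We then prove that one list of at most $n+2$ distributions attains the sharp lower and upper bounds for at least $r$ and for exactly $r$ occurrences, for all $r$ simultaneously. If $m\le n-2$, the list is found by at most $(m+1)(n+2)$ pivots, and a single bound takes $O(k_m^6\log^2 n)$ arithmetic operations, where $k_m$ is the highest order. Finally, lowering the orders never worsens the bounds for the union.

**AMS subject classifications:** 90C05, 60E15, 15B48.

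**Key words:** Binomial moment problem, discrete unimodality, dual feasible basis, canonical representation, total positivity.

## 1. Introduction

Consider events $A_1,\dots,A_n$. Let $\nu$ count those that occur and put $p_i=P(\nu=i)$. The binomial moments are

$$S_k=\sum_{i_1<\dots<i_k}P(A_{i_1}\cdots A_{i_k})=\sum_{i=0}^n\binom ik p_i,\qquad S_0=1 .$$

Fix orders $0=k_0<k_1<\dots<k_m\le n$, where $1\le m<n$, and a mode $M\in\{0,\dots,n\}$. We call a distribution *consistent* with the data if

$$\sum_{i=0}^n\binom i{k_l}p_i=S_{k_l}\quad(l=0,\dots,m),\qquad 0\le p_0\le\dots\le p_M\ge\dots\ge p_n\ge0. \tag{1.1}$$

Every distribution on $\{0,\dots,n\}$ comes from some system of events. Hence the extreme values of $P(\nu\ge r)$ and $P(\nu=r)$ subject to (1.1) are the sharp bounds for these probabilities. The union is the event $\nu\ge1$.

Without the shape constraint, the dual feasible bases of these linear programs were found by Prékopa [12, 13], and Boros and Prékopa [2] derived closed form bounds from them. Unimodality was introduced by Subasi, Subasi and Prékopa [16]. Our starting point is Theorem 2.2 of Prékopa, Subasi and Subasi [14]. It lists the dual feasible bases for the union after one of the two inequalities next to the mode has been dropped. That inequality is then restored by reoptimization. Relaxed problems for at least $r$ and exactly $r$ events are treated in [1, 17]. See [18] for further bounds on the union and [3] for nonconvex shape constraints. A list of dual feasible bases does not tell which one is optimal, and for fixed $m$ the list in [14] already has on the order of $n^{\lfloor m/2\rfloor}$ members for the lower bound.

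Our aim is to remove the relaxation and to locate the optimal bases. The main result, Theorem 3.1, shows that at most $n+2$ bases suffice for all $r$ together, whatever the number and the orders of the moments are. These bases are discrete relatives of the canonical representations of Markov and Krein [9], and of the extremal distributions that Mallows [11] used for continuous shape constraints. That such representations solve Chebyshev type problems is a classical idea. What we add is the structure theory for (1.1), the bound $n+2$ and the resulting operation counts.

On the computational side, recursive procedures for integer moment problems without shape constraints are given in [6, 7]. The recent preprint [19] presents a strongly polynomial algorithm for general linear programming. We do not use it. For fixed orders our second algorithm is polylogarithmic in $n$, so it does not even read the whole matrix.

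We first pass to differences, as in [14], but we keep all of them. Let $J=\{0,\dots,n+1\}$, $p_{-1}=p_{n+1}=0$, and

$$x_j=p_{j-1}-p_j,\qquad \sigma_j=\begin{cases}-1,&j\le M,\\+1,&j>M.\end{cases}$$

For a function $F$ on $J$ write $\Delta F(i)=F(i+1)-F(i)$. Summation by parts gives

$$F\cdot x:=\sum_jF(j)x_j=\sum_i p_i\,\Delta F(i).$$

Put $d=m+2$ and $(\rho_1,\dots,\rho_d)=(0,k_0+1,\dots,k_m+1)$. Let $W$ be the matrix with rows $u_t(j)=\binom j{\rho_t}$, and let $b=(0,S_{k_0},\dots,S_{k_m})^T$. Our problems become

$$\min(\max)\ F\cdot x\quad\text{subject to}\quad Wx=b,\qquad \sigma_jx_j\ge0\quad(j\in J). \tag{1.2}$$

The function $H_r(j)=\max(j-r,0)$ yields $P(\nu\ge r)$. The function $E_r=H_r-H_{r+1}$, which is the indicator of $j>r$, yields $P(\nu=r)$. The two relaxed problems of [14] arise by freeing the sign of $x_{M+1}$ or of $x_M$. The feasible set of (1.2) is bounded for every right hand side, because the first two equations fix $\sum_j|j-M-\frac12|\,|x_j|$.

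Section 2 describes the dual feasible bases of (1.2). Section 3 contains the main theorem and Section 4 the algorithms. Section 5 compares different choices of moments, and Section 6 gives a numerical example.

## 2. Characterization of the dual feasible bases of the unrelaxed problem

As in [14], we rely on the following property of the Pascal matrix.

**Theorem 2.1** ([5, 12]). *For integers $0\le a_1<\dots<a_t$ and $0\le j_1<\dots<j_t$, the determinant of $\big(\binom{j_l}{a_i}\big)_{i,l}$ is nonnegative. It is positive if and only if $j_i\ge a_i$ for all $i$.*

We identify a basis with its set of subscripts. Thus $B=\{j_1<\dots<j_d\}$ is a basis if and only if $j_t\ge\rho_t$ for all $t$. In particular, the last $d$ subscripts form a basis. The basic solution of $B$ is denoted by $x^B$.

Let $U$ be the row space of $W$. Put $g_B=F-Q_B$, where $Q_B\in U$ agrees with $F$ on $B$. Then

$$F\cdot x-F\cdot x^B=\sum_{j\notin B}g_B(j)x_j\qquad\text{whenever } Wx=b. \tag{2.1}$$

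The *reduced cost* of $j\notin B$ is $\sigma_jg_B(j)$. A basis is dual feasible in the min (max) problem if all its reduced costs are nonnegative (nonpositive). It is dual nondegenerate if none of them is zero.

For any $B\subset J$ put

$$\tau_B(j)=(-1)^{|\{i\in B:\ i<j\}|},\qquad w_B(j)=\sigma_j\tau_B(j).$$

The *word* of $B$ is the sequence of letters $w_B(j)$, $j\notin B$, in increasing order of $j$.

**Theorem 2.2.** *Let the objective be $P(\nu=r)$, $0\le r\le n$. Let $B$ be a basis and $\beta=|B\cap[0,r]|$. Call $j\notin B$ essential if $B\cup\{j\}$ has elements both $\le r$ and $>r$, and deleting its smallest element $>r$ leaves a basis.*

*The reduced cost of $j$ is nonzero if and only if $j$ is essential. The basis $B$ is dual feasible in the min problem if and only if every essential $j$ satisfies*

$$w_B(j)=\begin{cases}-(-1)^\beta,&j\le r,\\ \ \ \,(-1)^\beta,&j>r.\end{cases}$$

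*For the max problem the signs are reversed.*

*Proof.* Write $C=B\cup\{j\}=\{s_0<\dots<s_d\}$. Let $D$ be the determinant of $W_C$ with the values of $E_r$ appended as the last row. Replacing this row by $g_B$ and expanding along it, we get

$$D=(-1)^d\,\tau_B(j)\,g_B(j)\det W_B,\qquad \det W_B>0 .$$

Now return to the original determinant and subtract from each column its predecessor. The first row becomes $(1,0,\dots,0)$. Hence $D$ equals the determinant of order $d$ with columns

$$\sum_{i=s_{l-1}}^{s_l-1}\Big(\binom i{k_0},\dots,\binom i{k_m},\delta_{ir}\Big)^T,\qquad l=1,\dots,d .$$

Let $a=|C\cap[0,r]|$. If $a=0$ or $a=d+1$, the last row vanishes and $D=0$. Otherwise its only nonzero entry is a $1$ in column $a$, so $D=(-1)^{d+a}D'$ with the complementary minor $D'$.

By multilinearity, $D'$ is a sum of Pascal minors, one for each choice of an $i$ from every remaining column. By Theorem 2.1, $D'\ge0$. Moreover, $D'>0$ exactly when the largest choices $s_l-1$ $(l\ne0,a)$ dominate $k_0,\dots,k_m$ term by term. This says that $C\setminus\{s_a\}$ is a basis.

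Thus $g_B(j)\ne0$ exactly for the essential $j$, and then the reduced cost has the sign $(-1)^aw_B(j)$. Finally, $a=\beta+1$ for $j\le r$ and $a=\beta$ for $j>r$. ∎

**Corollary 2.3.** *For the probability of the union, the dual feasible bases of (1.2) are exactly the following bases:*

| | dual nondegenerate | $0\notin B$ |
|---|---|---|
| *min problem* | $0\in B$, word $+\cdots+$ | none |
| *max problem* | $0\in B$, word $-\cdots-$ | all |

*If (1.1) has a solution, then each sharp bound for the union equals the better of the two relaxed bounds of [14].*

*Proof.* Apply Theorem 2.2 to $P(\nu=0)=1-P(\nu\ge1)$. If $0\in B$, then $\beta=1$. Every nonbasic $j$ is essential, since deleting the second element of $B\cup\{j\}$ leaves a set that dominates $B$. If $0\notin B$, then $\beta=0$, only $j=0$ is essential, and $w_B(0)=-1$. This gives the table.

Take a primal and dual feasible basis $B$. If its word is constant, then $B$ contains $M$ or $M+1$, since otherwise the letters at these two places differ. Freeing a basic variable preserves optimality, so one relaxation is exact. If $0\notin B$, the upper bound is $1$, and neither relaxation can exceed $1$. ∎

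**Remark.** The patterns of [14, Theorem 2.2] are recovered by taking the bases that contain the freed subscript, deleting it and renumbering. The corollary also shows that, for the value of the bound, the reoptimization in [14] can be replaced by solving the other relaxed problem. This fails for other events (see Section 6).

## 3. The cycle of canonical bases

If $m=n-1$, the consistent distributions lie on a line, and the at most two extreme ones attain all bounds. In this section and the next we assume $m\le n-2$. The word of a basis then has at least two letters.

Call a basis *canonical* if its word has at most one sign change. Call $e\notin B$ a *port* of $B$ if the word of $B\cup\{e\}$ is constant. Adding $e$ to $B$ deletes its letter and reverses all later letters. Therefore only canonical bases have ports, and each of them has exactly two:

- if the word has one change, the ports are the nonbasic subscripts on its two sides;
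- if the word is constant, they are the first and the last nonbasic subscripts.

The vector $b$ is *nondegenerate* if $x^B_j\ne0$ for every basis $B$ and every $j\in B$.

**Theorem 3.1.** *Let $m\le n-2$ and suppose that (1.1) has a solution.*

*(i) If $b$ is nondegenerate, the primal feasible canonical bases form a single cycle. The neighbours of a basis are obtained by pivoting its two ports into it. In one tour each subscript enters at most once, so the cycle has at most $n+2$ members.*

*(ii) Whether or not $b$ is degenerate, there is a list of at most $n+2$ consistent distributions with the following property. For every $r=0,\dots,n$, the set of pairs $\big(P(\nu=r),P(\nu\ge r)\big)$ of all consistent distributions is the convex hull of the pairs of the listed ones. In particular, the list attains the sharp lower and upper bounds for both probabilities. For nondegenerate $b$ it consists of the basic solutions of the cycle.*

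For a finite sequence $v$, let $V^-(v)$ be the number of its sign changes after the zeros are deleted. Let $V^+(v)$ be the largest number of sign changes obtainable by giving signs to the zeros. We use three classical facts [8].

- If all minors of $G$ are nonnegative, then $V^-(Gv)\le V^-(v)$.
- If $G$ is square, all its minors are positive and $v\ne0$, then $V^+(Gv)\le V^-(v)$.
- All minors of $G_\theta=(\theta^{(i-j)^2})_{i,j}$ are positive for $0<\theta<1$.

Note that $G_\theta$ tends to the identity as $\theta\to0$. By the first fact and Theorem 2.1, a linear combination of $t$ rows of the Pascal matrix has $V^-\le t-1$. In particular,

$$V^-(Q)\le d-1\qquad(Q\in U). \tag{3.1}$$

Call $F$ *admissible* if $V^-(F-Q)\le d+1$ for all $Q\in U$.

The next two lemmas use only (3.1), the boundedness of the feasible set, and the facts that $W$ has rank $d$ and at least $d+2$ columns. In Section 4 they will be applied to submatrices.

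**Lemma 3.2.** *Let $g$ vanish on a set $B$ of $d$ subscripts. Then $V^+(g)\ge d$. If $B$ is a basis and $V^+(g)\le d+1$, then $\sigma_jg(j)\ge0$ holds for all $j$ if and only if $B$ is canonical and this inequality holds at its two ports.*

*Proof.* Call a sign sequence $(\eta_j)_{j\notin B}$ *compatible* if $\eta_j\tau_B(j)g(j)\ge0$ for all $j\notin B$. Insert the elements of $B$ into such a sequence one at a time, each time reversing all signs to the right of the new element. The sign of the new element can always be chosen so that the number of changes grows by one. The final sequence has the sign $\eta_j\tau_B(j)$ at $j\notin B$, so it agrees with $g$ wherever $g\neq0$. Hence

$$V^+(g)\ge d+V^-(\eta).$$

This proves the first assertion. If $V^+(g)\le d+1$, it also shows that every compatible sequence has at most one change.

The inequalities $\sigma_jg(j)\ge0$ say that the word of $B$ is compatible, so they force $B$ to be canonical. Conversely, let $B$ be canonical and let them hold at the ports. Some compatible $\eta$ then agrees with the word at both ports. Since $\eta$ has at most one change, it equals the word. ∎

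**Lemma 3.3.** *Let $b$ be nondegenerate and let a feasible canonical basis exist. Then the feasible canonical bases form one cycle, along which each subscript enters at most once. For every admissible $F$ the cycle contains a basis that is dual feasible in the min problem.*

*Proof.* We begin with a pivoting argument in the manner of Lemke and Howson [10]. Pivot a port $e$ into a feasible canonical basis $B$. By boundedness and nondegeneracy a unique subscript $l$ leaves, and a feasible basis $B'$ results. Since $B'\cup\{l\}=B\cup\{e\}$, the subscript $l$ is a port of $B'$, and pivoting it in restores $B$. The two ports of $B$ lead to different bases. Hence the feasible canonical bases split into disjoint cycles.

Replace each row $u$ of $W$ by $G_\theta u$, with $\theta$ small. Every basis on the cycles remains a basis with $\sigma_jx_j^B>0$ for $j\in B$. Words and ports do not change. Every nonzero $Q$ in the perturbed row space has $V^+(Q)\le d-1$.

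By (2.1), on passing from $B$ to a neighbour, the change in the objective has the sign of the reduced cost of the entering port. Lemma 3.2 therefore gives the following rule in the perturbed problem.

(∗) *If $V^+(g_B)\le d+1$ and the objective value at $B$ does not exceed its values at the two neighbours, then $B$ is dual feasible.*

Let $F$ be admissible and fix any one of the cycles. If $F\in U$, every basis is dual feasible. Otherwise $V^+(G_\theta F-G_\theta Q)\le d+1$ for all $Q\in U$. By (∗), a basis that minimizes the objective $G_\theta F$ along the cycle is dual feasible in the perturbed problem. The same basis occurs for a sequence $\theta\to0$. By continuity it is dual feasible for $F$ in the original problem. Thus *every* cycle contains a dual feasible, hence optimal, basis for $F$.

Next fix a small $\theta$ and a subscript $j$, and minimize $-\sigma_jx_j$ in the perturbed problem. Let $B\ni j$ lie on a cycle. Then $Q_B\ne0$, so $V^+(Q_B)\le d-1$. Since $g_B$ differs from $-Q_B$ in one place, $V^+(g_B)\le d+1$. Also, $Q_B$ vanishes on the $d-1$ points of $B\setminus\{j\}$, and by Lemma 3.2 nowhere else. So $B$ is dual nondegenerate.

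Suppose in addition that $\sigma_jx_j$ has a local maximum along the cycle at $B$. By (∗) and (2.1), $x^B$ is then the unique optimal solution, and $B$ is its support. Hence all the cycles together contain at most one such $B$. On the other hand, every maximal arc of bases containing $j$, possibly a whole cycle, contains one. Consequently the bases containing $j$ form at most one arc, on one cycle. In particular, $j$ enters at most once.

Finally, take $j$ in some basis of some cycle. The objective $-\sigma_jx_j$ is admissible by (3.1), and its minimum is negative. Every cycle attains this minimum, so every cycle has a basis containing $j$. Hence there is only one cycle. ∎

*Proof of Theorem 3.1.* A primal and dual feasible basis for minimizing the probability of the union is canonical, by Corollary 2.3. So Lemma 3.3 applies and gives (i).

We claim that $F=\alpha H_r+\gamma H_{r+1}$ is admissible for all real $\alpha,\gamma$. For $Q\in U$, the sequence $\Delta^2Q$ is a combination of the $m$ Pascal rows $\binom i{k_l-1}$, $l=1,\dots,m$. Thus $V^-(\Delta^2Q)\le m-1$. The sequence $\Delta^2F$ vanishes outside the adjacent places $r-1,r$. Altering two adjacent terms adds at most two sign changes, because three changes can occur around them only if their nearest nonzero neighbours already have opposite signs. Hence $V^-(\Delta^2(F-Q))\le m+1$.

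Between two successive points of a strict or weak alternation of a sequence $g$, the difference $\Delta g$ takes, strictly or weakly, the sign of the later point. Therefore

$$V^\pm(g)\le V^\pm(\Delta g)+1. \tag{3.2}$$

It follows that $V^-(F-Q)\le m+3=d+1$, as claimed.

For nondegenerate $b$, Lemma 3.3 now shows that every linear function of the pair in (ii) attains its minimum on the cycle. This is the convex hull statement.

For general $b$ put

$$b(\varepsilon)=b+\varepsilon W\sigma+(\varepsilon^2,\varepsilon^3,\dots,\varepsilon^{d+1})^T. \tag{3.3}$$

If $x$ is feasible for $b$, then for small $\varepsilon>0$ a vector $x+\varepsilon\sigma+O(\varepsilon^2)$ is feasible for $b(\varepsilon)$. Each component of each $W_B^{-1}b(\varepsilon)$ is a nonzero polynomial in $\varepsilon$. Thus for small $\varepsilon>0$ the vector $b(\varepsilon)$ is nondegenerate, and its cycle does not depend on $\varepsilon$. The bases of this cycle remain feasible at $\varepsilon=0$, while dual feasibility does not involve the right hand side. Their basic solutions form the required list. ∎

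**Remark.** For fixed $m$, a list of linear length is necessary. Let $k_l=l$ and let $b$ be feasible and nondegenerate. Take a primal and dual feasible basis $B$ for maximizing $P(\nu=r)$. It has elements both $\le r$ and $>r$, since otherwise $g_B$ is $E_r$ or $E_r-1$, and the reduced cost at $n+1$ or at $0$ is $+1$. Every $d$-set is now a basis, so every nonbasic subscript is essential.

By Theorem 2.2 the maximizer is unique. Moreover, either the word changes between the two nonbasic subscripts that enclose $r+\frac12$, or it is constant and all nonbasic subscripts lie on one side of $r+\frac12$. One basis therefore serves at most $d+1$ values of $r$. Hence any list attaining all these maxima has at least $(n+1)/(m+3)$ members.

For consecutive orders, Lemma 3.2 also gives all dual feasible bases for at least $r$ events.

**Theorem 3.4.** *Let $k_l=l$ for all $l$, let $m\le n-2$, and let the objective be $P(\nu\ge r)$, $1\le r\le n$.*

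*(i) A basis $B\subset[0,r]$ is dual feasible exactly in the min problem with $r\ge M$.*

*(ii) A basis $B\subset[r,n+1]$ is dual feasible exactly in the max problem with $r\le M+1$.*

*(iii) Any other basis is dual feasible in the min (max) problem if and only if it is canonical and the reduced costs of its two ports are nonnegative (nonpositive).*

*Proof.* In cases (i) and (ii), $g_B(j)$ equals $\max(j-r,0)$ and $\max(r-j,0)$, respectively, and the assertions follow.

In case (iii), $H_r$ is not affine on $B$, because $|B|\ge3$. So $\Delta^2Q_B$ is a nonzero polynomial of degree at most $m-1$. It cannot alternate weakly at $m+1$ points, since its vanishing divided difference of order $m$ would force all these values to be zero. Thus $V^+(\Delta^2Q_B)\le m-1$. As $\Delta^2H_r$ has one nonzero term, $V^+(\Delta^2g_B)\le m+1$. By (3.2), $V^+(g_B)\le d+1$, and Lemma 3.2 applies to $\pm g_B$. ∎

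## 4. Algorithmic bounds

We construct the cycle by adding one equation at a time. The algorithm works on any set $T\subset J$ of columns that contains $0$, $M+1$ and the last $d+2$ subscripts. Words and the perturbation (3.3) are formed within $T$. We treat $\varepsilon$ as a positive infinitesimal, so polynomials in $\varepsilon$ are compared lexicographically. *Problem $h$* consists of the sign constraints and the first $h$ equations, with right hand side taken from $b(\varepsilon)$.

***Algorithmic solution of problem (1.2)***

**Step 0.** Put $h=2$ and $B=\{0,M+1\}$.

**Step 1.** Trace the cycle of problem $h$ from $B$. First pivot in either port. Afterwards always pivot in the port that has not just left. If $h=d$, output the cycle and stop.

**Step 2.** For each basis $B$ of the cycle compute $e(B)=u_{h+1}\cdot x^B-b_{h+1}(\varepsilon)$. If all these values have the same sign, report infeasibility and stop.

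**Step 3.** Choose neighbours $B',B''$ at which the signs are opposite. Put $B=B'\cup B''$, increase $h$ by one and go to Step 1.

**Theorem 4.1.** *Let $m\le n-2$. Given the columns in $T$, the algorithm uses at most $(m+1)|T|$ pivots and $O(m^3|T|)$ arithmetic operations and comparisons. If it reports infeasibility, it yields a function $Q=y^TW$ with*

$$\sigma_jQ(j)\ge0\quad(j\in T),\qquad y^Tb<0. \tag{4.1}$$

*Otherwise its output bases are feasible for $b$. For $T=J$ it therefore either proves that (1.1) has no solution or finds the list of Theorem 3.1.*

*Proof.* Each problem $h$ has rank $h$, is bounded and nondegenerate, and satisfies (3.1) with $h$ in place of $d$. The initial basis has a constant word. It is feasible, since at $\varepsilon=0$ we have $-x_0=x_{M+1}=1/(M+1)$.

No $e(B)$ is zero, because its coefficient of $\varepsilon^{h+2}$ is $-1$. In Step 3, the kernel of the first $h$ rows on $B'\cup B''$ is spanned by $x^{B'}-x^{B''}$, and $u_{h+1}$ does not annihilate this vector. So $B'\cup B''$ is a basis of problem $h+1$. Its basic solution is a convex combination of $x^{B'}$ and $x^{B''}$, hence feasible. Its word is constant by the definition of a port. Thus Lemma 3.3 applies at each of the at most $m+1$ stages, and each stage takes at most $|T|$ pivots.

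Suppose that all $e(B)$ have the sign $\eta$. The objective $\eta u_{h+1}$ is admissible in problem $h$, since combinations of $h+1$ Pascal rows have at most $h$ sign changes. Take a basis $B$ that minimizes it along the cycle. By Lemma 3.3 this basis is optimal, and being nondegenerate it is dual feasible.

The function $Q=g_B$ has the form $y^TW$. It is not identically zero on $T$, and $\sigma_jQ(j)\ge0$ there. Moreover,

$$0>-\eta e(B)=y^Tb(\varepsilon)=y^Tb+\varepsilon\sum_{j\in T}\sigma_jQ(j)+O(\varepsilon^2).$$

The sum is positive, so $y^Tb<0$. This proves (4.1). If instead a cycle is output, its bases are feasible for $b$ by letting $\varepsilon\to0$.

We store the basis inverse and the $O(d^2)$ coefficients of $x^B$ as a polynomial in $\varepsilon$. Finding the ports, the lexicographic ratio test, the update and the evaluation of an objective cost $O(d^2)$ per pivot. A bounded number of inversions per stage adds $O(d^4)$ in all. ∎

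A single bound requires few of the columns. We combine bisection with an observation used by Clarkson [4]: the constraints violated by a nonoptimal subproblem include a member of an optimal basis. Integer halving is counted as an arithmetic operation.

**Theorem 4.2.** *Let $m\le n-2$ and let $r$ be given. With $O(k_m^6\log^2n)$ arithmetic operations and comparisons one can decide whether (1.1) has a solution and, if so, compute the sharp bounds for $P(\nu\ge r)$ and $P(\nu=r)$ exactly.*

*Proof.* We minimize one of $F=\pm H_r,\pm E_r$. Put $K=k_m+1$ and $L=\lceil\log_2(n+1)\rceil$. Initially $T$ consists of $0,M,M+1,r,r+1$ and the last $d+2$ subscripts. We perform $dL+1$ rounds.

In each round we run the algorithm on $T$. If it reports infeasibility, let $g=Q$ from (4.1). Otherwise let $B$ minimize $F$ along the perturbed cycle, and let $g=g_B$. As in the preceding proof, $B$ is dual feasible on $T$. In both cases $g$ is defined on all of $J$, and $\sigma_jg(j)\ge0$ on $T$.

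On each of $[0,r]$ and $[r+1,n+1]$, the function $g$ is a polynomial of degree at most $K$. A *gap* is an interval $[a,a']$ between consecutive elements of $T$ with $a'-a\ge2$. On a gap, $\sigma$ is constant and $g$ is given by one of the two polynomials. Mark the gap if this polynomial is not identically zero and has a real zero in $[a,a']$. At most $4K$ gaps are marked, and $\sigma_jg(j)\ge0$ throughout the others. We end the round by adding $\lfloor(a+a')/2\rfloor$ to $T$ for every marked gap.

If (1.2) is infeasible, every round reports this. Otherwise fix an optimal solution $x^*$ with at most $d$ nonzero components. Say that a round *fails* if it reports infeasibility or, at $\varepsilon=0$, a value larger than $F\cdot x^*$. In a failing round $g\cdot x^*<0$, by (4.1) or (2.1). Hence some $j$ with $x_j^*\ne0$ lies in the interior of a marked gap.

This can happen to a given $j$ at most $L$ times, because its gap is halved each time. So at most $dL$ rounds fail. Since $T$ only grows, a success is followed by successes, and the last round gives the optimum.

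Throughout, $|T|=O(K^2\log n)$. A column costs $O(K)$ operations, and a gap is tested in $O(K^2)$ operations by Sturm's theorem. By Theorem 4.1, each of the $O(K\log n)$ rounds costs $O(K^3|T|)$. ∎

## 5. The choice of moments for the probability of the union

In Table 3 of [14] the bounds deteriorate as the orders grow. We show that lower orders are always at least as good. The pointwise comparison in the proof is a discrete form of the improvement theorem for Descartes systems, see Smith [15].

**Theorem 5.1.** *Let $p$ be unimodal with mode $M$. Let $(k_l)$ and $(k_l')$ be two systems of $m$ orders with $k_l\le k_l'$ for all $l$. Then the interval between the sharp bounds for the union based on the moments $S_{k_l}$ of $p$ is contained in the one based on its moments $S_{k'_l}$. In particular, no $m$ binomial moments give better bounds for the union than $S_1,\dots,S_m$.*

*Proof.* By lowering the orders one at a time from the left, we may assume that $\rho$ and $\rho'$ differ only in position $t$, where $\rho_t<\rho_t'$. Let $B$ be primal and dual feasible in the min or max problem for $\rho'$. If $0\notin B$, it gives the upper bound $1$, and there is nothing to prove.

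Let $0\in B$. By Theorem 2.1 and Corollary 2.3, $B$ is also a dual feasible basis for $\rho$. Let $x$ correspond to $p$. By (2.1), the two bounds given by $B$ differ from the true probability by $\sum_j|g_B(j)x_j|$ and $\sum_j|g_B'(j)x_j|$. It suffices to prove $|g_B|\le|g_B'|$.

Put $C=B\setminus\{0\}$. For an increasing list $\lambda$ of $d$ orders, let $D_\lambda(j)$ be the Pascal determinant with rows $\lambda$, first column $j$, and remaining columns $C$ in increasing order. By Theorem 2.1,

$$\tau_C(j)D_\lambda(j)\ge0. \tag{5.1}$$

Since $H_1(j)=j-1+\delta_{j0}$, outside $B$ we have $g_B=-Q$ and $g'_B=-Q'$, where

$$Q=D_\rho/D_\rho(0),\qquad Q'=D_{\rho'}/D_{\rho'}(0).$$

Both denominators are positive, and in both $Q$ and $Q'$ the row of order $0$ has coefficient $1$.

Let $\mu$ arise from $\rho$ by deleting $0$ and inserting $\rho_t'$, which then stands in position $t$. The function $Q'-Q$ is a combination of the rows $\mu$ and vanishes on $C$. The minor with rows $\rho_2,\dots,\rho_d$ and columns $C$ is positive. Hence $Q'-Q=cD_\mu$ for some $c$, and the coefficient of $\binom j{\rho'_t}$ in $D_\mu$ is nonzero with sign $(-1)^{t+1}$.

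The corresponding coefficient in $Q'$ has the same sign or is zero, and in $Q$ it is zero. Thus $c\ge0$, and (5.1) gives $|Q'|\ge|Q|$. ∎

## 6. Numerical example

Let $n=5$, $M=2$, $S_1=2.2$ and $S_2=2.1$. These data are nondegenerate, and their cycle is shown in Table 1. It has $7$ members, so the bound $n+2$ in Theorem 3.1(i) is attained.

| Basis | Word | Entering port | $1800\,(p_0,\dots,p_5)$ |
|---|---|---|---|
| $\{0,2,4,5\}$ | $+++$ | 1 | (243, 243, 513, 513, 288, 0) |
| $\{0,1,4,5\}$ | $-++$ | 3 | (162, 432, 432, 432, 342, 0) |
| $\{0,1,3,5\}$ | $--+$ | 6 | (144, 459, 459, 369, 369, 0) |
| $\{1,3,5,6\}$ | $-++$ | 2 | (0, 639, 639, 189, 189, 144) |
| $\{1,2,3,6\}$ | $---$ | 0 | (0, 612, 702, 162, 162, 162) |
| $\{0,2,3,6\}$ | $+--$ | 4 | (170, 170, 1025, 145, 145, 145) |
| $\{0,2,4,6\}$ | $++-$ | 5 | (225, 225, 585, 585, 90, 90) |

Table 1

The sharp bounds for every $r$ can be read from the table. For instance,

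$$0.865\le P(\nu\ge1)\le1,\qquad 0.645\le P(\nu\ge2)\le\tfrac{73}{90},\qquad 0.24\le P(\nu=2)\le\tfrac{41}{72}.$$

The value $0.24$ belongs to the basis $\{0,1,4,5\}$, which contains neither $M$ nor $M+1$. This basis is primal nondegenerate, and by Theorem 2.2 both subscripts have nonzero reduced costs. Hence both relaxed problems give a strictly weaker lower bound for $P(\nu=2)$.
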